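\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\gs}{gs}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}

\title{Group selection and shrinkage: \\ An elementary proof that coordinate descent converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Thompson and Vahid fit group subset estimators with shrinkage by cyclic coordinate descent, and show that the iterates settle on one support and converge. Their proof imports the Kurdyka--{\L}ojasiewicz property and a general convergence theorem for nonconvex block methods. We give a short proof that uses only calculus and linear algebra. The imported results are replaced by two lemmas of a few lines each, one on sign patterns and one on summable sequences. The proof allows overlapping groups, any design matrix, and any smooth convex loss. We also record a brief derivation of the accompanying fast-rate error bounds.
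\end{abstract}

\section{Introduction}
\label{sec:intro}

Predictors come in groups in many regression and classification problems, as when each covariate of an additive model is expanded in a spline basis. Let $X_k\in\R^{n\times p_k}$ hold the predictors in the $k$th of $g$ possibly overlapping groups. For coefficients $\nu=(\nu_1,\ldots,\nu_g)$ with $\nu_k\in\R^{p_k}$, write $z(\nu):=\sum_kX_k\nu_k$ for the fitted values. Group subset selection with shrinkage \citep{TV} minimizes
\begin{equation*}
F(\nu):=L(\nu)+\sum_k\bigl(\lambda_{0k}1(\nu_k\neq0)+\lambda_{1k}\|\nu_k\|\bigr),\qquad L(\nu):=\sum_i\ell_i(z_i(\nu)),
\end{equation*}
where $\ell_i=\ell(\cdot,y_i)$ is the loss on observation $i$. Theorem~1 of that paper states that coordinate descent on this discontinuous objective converges. It underlies the paper's optimization framework, and we take it as the main theorem.

Showing that the support stabilizes is easy, and for this we follow \citet{DHM} and \citet{TV}. The difficulty comes afterward. The remaining problem is convex but can have a continuum of minimizers, and one must show that the iterates choose one of them. Smoothness and convexity do not ensure this for block methods in general: exact block minimization can produce bounded iterates that never converge \citep{BP}.

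Earlier work handles the difficulty in three ways. The first is to exclude it by assuming strong or restricted strong convexity \citep{DHM,HMR}, which gives a weaker theorem. The second is to analyze the distance to the solution set using Hoffman-type error bounds \citep{LT,KR,ZZS}, which is intricate and requires a loss with positive curvature. The third is to combine a Kurdyka--{\L}ojasiewicz (KL) inequality with a general convergence theorem \citep{AMA,ABS}. \citet{TV} go this way, citing \citet{YLP} for the inequality and \citet{XY} for convergence; see \citet{BLY} for a recent argument of the same kind. Such proofs are brief because the cited results do the work. They also need more than convexity, since a smooth convex function can fail the KL inequality \citep{BDLM}.

This paper gives a direct proof. The key observation is that the loss is a sum of \emph{univariate} convex functions. Relative to a limit point, each derivative $\ell_i'$ therefore moves in the same direction as its fitted value. As there are finitely many sign patterns, these movements cannot nearly cancel in the gradient, so each is bounded by a multiple of the step length. One integration then shows that the step lengths are summable. No description of the solution set is needed, and no optimization theorem is invoked.

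The sign-pattern lemma is not new. It is a form of the theorem of \citet{Stewart} and \citet{Todd} on scaled projections, and we include its proof. The aim of showing that the iterates travel a finite distance comes from the {\L}ojasiewicz literature, and our integral condition is akin to those of \citet{BDLM}. Our contribution is the short route from sign patterns to finite length.

\subsection{Organization}

Section~\ref{sec:computation} states the convergence theorem, and Section~\ref{sec:bounds} states the error bounds. Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendices~\ref{app:computation} and~\ref{app:bounds}, which are independent of each other.

\section{Computation}
\label{sec:computation}

This section describes the algorithm and its convergence. The setting and definitions are those of \citet{TV}.

\subsection{Setup}

Write $\gs(\nu):=\{k:\nu_k\neq0\}$ for the group support and $\nabla_k$ for the gradient in group $k$.
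\begin{assumption}
\label{asmn:loss}
Each $\ell_i:\R\to[0,\infty)$ is convex and continuously differentiable. There are constants $c_k>0$ such that $\|\nabla_kL(\nu)-\nabla_kL(\tilde\nu)\|\leq c_k\|\nu_k-\tilde\nu_k\|$ whenever $\nu$ and $\tilde\nu$ agree outside group $k$.
\end{assumption}
Examples are square loss $(y-z)^2/2$, logistic loss $\log(1+e^z)-yz$, Huber loss, and squared hinge loss.

\subsection{Coordinate descent}

Fix constants $\bar c_k$ and a starting point $\nu^{(0)}$. Sweep $m$ visits the groups in order. On reaching group $k$, the current point is
\begin{equation*}
\eta^{(m,k)}:=(\nu_1^{(m)},\ldots,\nu_{k-1}^{(m)},\nu_k^{(m-1)},\ldots,\nu_g^{(m-1)}).
\end{equation*}
With $\eta=\eta^{(m,k)}$, the new block $\nu_k^{(m)}$ is a minimizer of
\begin{equation}
\label{eq:update}
Q(\xi):=\nabla_kL(\eta)^\top(\xi-\eta_k)+\frac{\bar c_k}{2}\|\xi-\eta_k\|^2+\lambda_{0k}1(\xi\neq0)+\lambda_{1k}\|\xi\|.
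\end{equation}
Ties may be broken arbitrarily. Put $\tau_k:=\sqrt{2\lambda_{0k}/\bar c_k}$.

\begin{definition}
\label{def:cdmin}
A point $\nu^\star$ is stationary if every lower directional derivative of $F$ at $\nu^\star$ is nonnegative. It is a coordinate descent minimum point if, in addition,
\begin{equation*}
\|\nu_k^\star\|\geq\tau_k\quad\text{for }k\in\gs(\nu^\star),\qquad\frac{\|\nabla_kL(\nu^\star)\|-\lambda_{1k}}{\bar c_k}\leq\tau_k\quad\text{for }k\notin\gs(\nu^\star).
\end{equation*}
\end{definition}

\begin{theorem}
\label{thrm:converge}
Let Assumption~\ref{asmn:loss} hold, and let $\bar c_k>c_k$, $\lambda_{0k}>0$, and $\lambda_{1k}\geq0$ for all $k$. Then $\gs(\nu^{(m)})$ equals a fixed set $\mathcal A$ for all large $m$. Suppose further that $\lambda_{1k}>0$ for all $k$, or that the iterates have a bounded subsequence. Then $\sum_m\|\nu^{(m)}-\nu^{(m-1)}\|<\infty$, and $\nu^{(m)}$ converges to a coordinate descent minimum point $\nu^\star$ with $\gs(\nu^\star)=\mathcal A$.
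\end{theorem}

This is Theorem~1 of \citet{TV}, with finite length added to the conclusion and two conventions made explicit. First, their condition that no coefficient tends to infinity is used in their proof to mean boundedness. We need only a bounded subsequence. Second, their proof uses $\lambda_{0k}>0$, and the statement is false without it. For square loss with one unit-norm predictor, $y=0$, no penalties, and $\bar c_1=2$, the iterates $\nu^{(m)}=2^{-m}$ are all nonzero but their limit is zero.

Appendix~\ref{app:computation} proves Theorem~\ref{thrm:converge} in four parts. The first two are routine: the support stabilizes, and any limit point is a coordinate descent minimum point. The last two replace the KL theory. Part~3 bounds the change in each $\ell_i'$, and in the direction of each shrunken group, by a multiple of the step length. Part~4 deduces that the steps are summable.

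\section{Error bounds}
\label{sec:bounds}

For completeness, this section treats the two fast-rate bounds of \citet{TV}. Here we only streamline the standard argument by projections and a union bound \citep[see][]{RWY,RH}, and claim no new technique.

\subsection{Setup}

Let $y=f^0+\varepsilon$, where $f^0\in\R^n$ is fixed and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. Let $\mathcal V(s):=\{\nu:|\gs(\nu)|\leq s\}$. For an integer $1\leq s\leq g$ and weights $\lambda_k\geq0$, put $\hat f:=z(\hat\nu)$, where $\hat\nu$ solves
\begin{equation*}
\min_{\nu\in\mathcal V(s)}\,\frac1n\|y-z(\nu)\|^2+2\sum_k\lambda_k\|\nu_k\|.
\end{equation*}
If all $\lambda_k=0$, set $\kappa:=0$. Otherwise set $\kappa:=\max_k\lambda_k/\phi_{2s}$, where $\phi_{2s}>0$ is assumed to satisfy\footnote{\citet{TV} assume this inequality when the latent coefficients do not sum to the zero vector in $\R^p$. The remaining case follows by perturbing one group and taking a limit.}
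\begin{equation}
\label{eq:eigen}
\|z(\nu)\|\geq\sqrt n\,\phi_{2s}\sum_k\|\nu_k\|\quad\text{for all }\nu\in\mathcal V(2s).
\end{equation}

\subsection{Bound with and without shrinkage}

\begin{theorem}
\label{thrm:bound}
Let $\delta\in(0,1]$, $p_{\max}:=\max_kp_k$, and $H:=2sp_{\max}+s\log(g/s)+\log(1/\delta)$. With probability at least $1-\delta$,
\begin{equation*}
\|f^0-\hat f\|\leq\min_{\nu\in\mathcal V(s)}\|f^0-z(\nu)\|+4\sigma\sqrt H+2\sqrt n\,\kappa.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:bounds}. Since $(b+t)^2\leq b^2/(1-\alpha)+t^2/\alpha$ for $\alpha\in(0,1)$, squaring gives
\begin{equation*}
\frac1n\|f^0-\hat f\|^2\leq\min_{\nu\in\mathcal V(s)}\frac{\|f^0-z(\nu)\|^2}{(1-\alpha)n}+\frac{32\sigma^2H}{\alpha n}+\frac{8\kappa^2}{\alpha}.
\end{equation*}
This implies Theorems~3 and~5 of \citet{TV} with their constant $C$ equal to $64$.

\section{Concluding remarks}
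\label{sec:conclusion}

Convergence of coordinate descent for group subset selection needs neither curvature nor analyticity of the loss. Monotonicity of the univariate derivatives $\ell_i'$ is enough. The proof covers, for example, a loss equal to $\exp(-1/z^2)$ near zero, which violates the power-type KL inequality assumed by \citet{XY}. When curvature is present, as for square and logistic loss, the last part of the proof shortens and gives a linear rate (Appendix~\ref{app:linear}).

\appendix

\section{Computation}
\label{app:computation}

\subsection{Proof of Theorem~\ref{thrm:converge}}

Two lemmas come first. One rules out cancellation, and the other passes from square-summable to summable sequences.

\begin{lemma}[\citealp{Stewart,Todd}]
\label{lemma:sign}
For every matrix $B$ there is a constant $K$ such that $\|u\|\leq K\|B^\top u\|$ whenever $u=DBx$ for some vector $x$ and some nonnegative diagonal matrix $D$.
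\end{lemma}

\begin{proof}
The vectors $Bx$ have finitely many sign patterns, with signs in $\{-,0,+\}$. For each pattern, choose $\tilde x$ such that $B\tilde x$ has that pattern and its nonzero entries have absolute value at least one. Let $K$ be the largest of the norms $\|\tilde x\|$. Given $u=DBx$, the $\tilde x$ chosen for the pattern of $Bx$ satisfies
\begin{equation*}
\|u\|\leq\sum_j|u_j|\leq u^\top B\tilde x\leq K\|B^\top u\|.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lemma:sum}
Let $\Psi:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\int_0^{r_0}\Psi(r)r^{-2}\,dr<\infty$ for some $r_0>0$. If a nonnegative sequence $r_1,r_2,\ldots$ tends to zero and $\sum_{j\geq m}r_j^2\leq\Psi(r_m)$ for all $m\geq1$, then $\sum_{m\geq1}r_m<\infty$.
\end{lemma}

\begin{proof}
For $r>0$, apply the hypothesis at the first $m$ with $r_m\leq r$ to get
\begin{equation*}
\sum_{j\geq1}r_j^2\,1(r_j\leq r)\leq\Psi(r).
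\end{equation*}
Divide by $r^2$ and integrate over $(0,r_0)$. The right side is finite. On the left, every term with $r_j\leq r_0/2$ contributes $r_j-r_j^2/r_0\geq r_j/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:converge}]
Write $d_m:=\|\nu^{(m)}-\nu^{(m-1)}\|$. All constants, including those in $O(\cdot)$, are independent of $m$.

\medskip\noindent\emph{Part 1: The support stabilizes.}
In \eqref{eq:update}, the minimum of $Q(\xi)-Q(0)$ over the sphere $\|\xi\|=t>0$ is
\begin{equation*}
\frac{\bar c_k}{2}(t^2-2\rho t+\tau_k^2),\qquad\text{where }\rho:=\frac{\|\bar c_k\eta_k-\nabla_kL(\eta)\|-\lambda_{1k}}{\bar c_k}.
\end{equation*}
Hence a nonzero update has norm $\rho\geq\tau_k$, and a zero update requires $\rho\leq\tau_k$.

By Assumption~\ref{asmn:loss}, after a step $h$ in group $k$ the loss exceeds its linear approximation by at most $c_k\|h\|^2/2$. Since $Q(\nu_k^{(m)})\leq Q(\eta_k)$, the step lowers $F$ by at least $(\bar c_k-c_k)\|h\|^2/2$. Summing over a sweep, with $a:=\min_k(\bar c_k-c_k)/2>0$, gives
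\begin{equation}
\label{eq:descent}
F(\nu^{(m-1)})-F(\nu^{(m)})\geq a\,d_m^2.
\end{equation}
As $F\geq0$, it follows that $d_m\to0$. After the first sweep, a change of support forces $d_m\geq\min_k\tau_k>0$. So the support is eventually a fixed set $\mathcal A$. From now on $m$ is large.

\medskip\noindent\emph{Part 2: A limit point is a coordinate descent minimum point.}
We have $\lambda_{1k}\|\nu_k^{(m)}\|\leq F(\nu^{(0)})$, so under either hypothesis the iterates have a limit point $\nu^\star$. By Part~1,
\begin{equation*}
\|\nu_k^{(m)}\|\geq\tau_k\quad(k\in\mathcal A),\qquad\frac{\|\nabla_kL(\eta^{(m,k)})\|-\lambda_{1k}}{\bar c_k}\leq\tau_k\quad(k\notin\mathcal A).
\end{equation*}
Because $\|\eta^{(m,k)}-\nu^{(m)}\|\leq d_m\to0$, these inequalities pass to $\nu^\star$, and $\gs(\nu^\star)=\mathcal A$.

Let $E$ be the subspace of vectors that vanish outside $\mathcal A$, and define the convex function $G(\nu):=L(\nu)+\sum_{k\in\mathcal A}\lambda_{1k}\|\nu_k\|$ on $E$. At points with support $\mathcal A$, it is continuously differentiable and differs from $F$ by a constant. For $k\in\mathcal A$, the condition $\nabla Q(\nu_k^{(m)})=0$ reads
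\begin{equation}
\label{eq:gradient}
\nabla_kG(\nu^{(m)})=\nabla_kL(\nu^{(m)})-\nabla_kL(\eta^{(m,k)})-\bar c_k(\nu_k^{(m)}-\nu_k^{(m-1)})=O(d_m),
\end{equation}
since $\nabla L$ is Lipschitz.\footnote{This standard consequence of Assumption~\ref{asmn:loss} can be seen directly. Suppose a column of $X_k$ has the entry $x\neq0$ in row $i$, and increase its coefficient by $t>0$. The corresponding partial derivative of $L$ changes by a sum of nonnegative terms, one per row. Thus $0\leq x[\ell_i'(z+tx)-\ell_i'(z)]\leq c_kt$ for all $z\in\R$, and $\ell_i'$ is Lipschitz. Rows with no nonzero entry do not affect $\nabla L$.} Thus $\nabla G(\nu^\star)=0$, and $\nu^\star$ minimizes $G$ on $E$. A nearby point outside $E$ pays an extra penalty of at least $\min_k\lambda_{0k}$, which outweighs the change in the continuous terms of $F$. So $\nu^\star$ is a local minimizer of $F$, hence stationary, and it satisfies Definition~\ref{def:cdmin}.

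The gap $\Delta_m:=G(\nu^{(m)})-G(\nu^\star)$ is nonincreasing and tends to zero along a subsequence. Therefore, by \eqref{eq:descent},
\begin{equation}
\label{eq:tail}
a\sum_{j>m}d_j^2\leq\Delta_m\to0.
\end{equation}
It remains to prove $\sum_md_m<\infty$, for then the iterates are Cauchy and their limit is $\nu^\star$.

\medskip\noindent\emph{Part 3: The terms of the gradient do not cancel.}
Abbreviate $\nu=\nu^{(m)}$, $z=z(\nu)$, and $z^\star=z(\nu^\star)$, and let $k$ range over $\mathcal A$. With the unit vectors $e_k:=\nu_k/\|\nu_k\|$ and $e_k^\star:=\nu_k^\star/\|\nu_k^\star\|$, define
\begin{equation*}
u_i:=\ell_i'(z_i)-\ell_i'(z_i^\star),\qquad v_k:=\lambda_{1k}(e_k-e_k^\star),\qquad q_k:=-v_k^\top e_k^\star=\lambda_{1k}(1-e_k^\top e_k^\star).
\end{equation*}
If $\lambda_{1k}=0$, then $v_k$ and $q_k$ vanish. Otherwise $q_k=\|v_k\|^2/(2\lambda_{1k})$. Let $w_i(t):=|\ell_i'(t)-\ell_i'(z_i^\star)|$, and let $I_i$ be the interval between $z_i^\star$ and $z_i$. Subtract from each term of $G$ its linear approximation at $\nu^\star$. Since $\nabla G(\nu^\star)=0$ and $\ell_i'$ is nondecreasing, this gives
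\begin{equation}
\label{eq:gap}
\nabla_kG(\nu)=X_k^\top u+v_k,\qquad\Delta_m=\sum_i\int_{I_i}w_i(t)\,dt+\sum_k\|\nu_k\|q_k.
\end{equation}
In particular $q_k\leq\Delta_m/\tau_k\to0$, so $v\to0$.

Consider the following linear map on $E\times\R^{\mathcal A}$, which does not depend on $m$:
\begin{equation*}
B(\xi,t):=\Bigl(\sum_kX_k\xi_k,\ (\xi_k-t_ke_k^\star)_k\Bigr).
\end{equation*}
At $\xi=\nu-\nu^\star$ and $t_k=\|\nu_k\|-\|\nu_k^\star\|$, its value is $\bigl(z-z^\star,(\|\nu_k\|(e_k-e_k^\star))_k\bigr)$. Each entry of $(u,v)$ is a nonnegative multiple of the matching entry of this vector, again because $\ell_i'$ is nondecreasing. Also $B^\top(u,v)=(\nabla G(\nu),q)$. Lemma~\ref{lemma:sign} and \eqref{eq:gradient} now yield
\begin{equation*}
\|(u,v)\|\leq K\bigl(\|\nabla G(\nu)\|+\|q\|\bigr)=O(d_m)+O(\|v\|^2).
\end{equation*}
As $v\to0$, the last term can be absorbed on the left. Hence, for some constant $C>0$,
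\begin{equation}
\label{eq:nocancel}
\|(u,v)\|\leq Cd_m=:r_m.
\end{equation}

\medskip\noindent\emph{Part 4: The steps are summable.}
Define the nondecreasing function
\begin{equation*}
\psi(r):=\sum_i\int_{\R}w_i(t)\,1(w_i(t)\leq r)\,dt.
\end{equation*}
On $I_i$ we have $w_i\leq|u_i|\leq r_m$, so the first sum in \eqref{eq:gap} is at most $\psi(r_m)$. The second sum is $O(r_m^2)$ by \eqref{eq:nocancel}, because $\|\nu_k\|$ is bounded whenever $\lambda_{1k}>0$. So \eqref{eq:tail} gives a constant $C'$ such that, for all large $m$,
\begin{equation}
\label{eq:key}
\sum_{j\geq m}r_j^2\leq C'\bigl(r_m^2+\psi(r_m)\bigr).
\end{equation}
On each side of $z_i^\star$, the function $w_i$ is nondecreasing in the distance from $z_i^\star$. It therefore either vanishes on that side or eventually exceeds a positive constant. Hence, for small $r_0>0$, all the sets $J_i:=\{t:0<w_i(t)\leq r_0\}$ are bounded. Exchanging the order of integration,
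\begin{equation*}
\int_0^{r_0}\frac{\psi(r)}{r^2}\,dr\leq\sum_i\int_{J_i}w_i(t)\int_{w_i(t)}^\infty\frac{dr}{r^2}\,dt=\sum_i\int_{J_i}dt<\infty.
\end{equation*}
Lemma~\ref{lemma:sum}, applied to a tail of the sequence with $\Psi(r)=C'(r^2+\psi(r))$, shows that $\sum_md_m<\infty$.
\end{proof}

\subsection{Square and logistic loss}
\label{app:linear}

Suppose each $\ell_i''$ is continuous and positive. Then $\{t:w_i(t)\leq r\}$ has length $O(r)$ as $r\to0$, so $\psi(r)=O(r^2)$. For $T_m:=\sum_{j\geq m}r_j^2$, inequality \eqref{eq:key} becomes $T_m\leq C''(T_m-T_{m+1})$ for a constant $C''>1$. Thus $T_m$ decays geometrically, and so do $d_m$ and $\|\nu^{(m)}-\nu^\star\|\leq\sum_{j>m}d_j$. Lemma~\ref{lemma:sum} is not needed in this case.

\section{Error bounds}
\label{app:bounds}

\subsection{Proof of Theorem~\ref{thrm:bound}}

\begin{proof}
The set $z(\mathcal V(s))$ is a finite union of subspaces, so it has a point $f=z(\nu)$, with $\nu\in\mathcal V(s)$, nearest to $f^0$. For each set $S$ of $s$ groups, let $P_S$ be the orthogonal projection onto the span of $f$ and the columns of $X_k$, $k\in S$. Its rank is at most $sp_{\max}+1\leq2sp_{\max}$. Put $Z:=\max_S\|P_S\varepsilon\|$. Since $\operatorname{E}\exp(\chi_d^2/4)=2^{d/2}$ and $\binom gs\leq(eg/s)^s$,
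\begin{equation*}
\operatorname{E}\exp\Bigl(\frac{Z^2}{4\sigma^2}\Bigr)\leq\binom gs2^{sp_{\max}}\leq\delta e^H.
\end{equation*}
By Markov's inequality, $Z\leq2\sigma\sqrt H$ with probability at least $1-\delta$.

Write $\hat b:=\|f^0-\hat f\|$ and $b:=\|f^0-f\|$. The vector $\hat f-f$ lies in the range of some $P_S$ and has norm at most $\hat b+b$. Optimality of $\hat\nu$, together with \eqref{eq:eigen} when there is shrinkage, gives
\begin{equation*}
\hat b^2-b^2\leq2\varepsilon^\top(\hat f-f)+2n\sum_k\lambda_k\|\hat\nu_k-\nu_k\|\leq2(Z+\sqrt n\,\kappa)(\hat b+b).
\end{equation*}
If $\hat b+b=0$ there is nothing to prove. Otherwise, dividing by $\hat b+b$ yields $\hat b\leq b+2Z+2\sqrt n\,\kappa$.
\end{proof}

\end{document}
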